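# A Cube-Root Law for Winner-Take-All Emotional Neural Networks on the k-Selector Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**— Here, we determine how accurately a winner-take-all emotional neural network (WTAENN) with $m$ competing parts can return the $k$-th largest of $n$ inputs. The inputs are independent and uniform on $[0,1]$, $n$ is large, and $k/n$ is bounded away from 0 and 1. We prove that, for some $c>0$ and all $1\le m\le e^{cn}$, the best root-mean-square error is of order

$$\min\{\,n^{-1/2},\ (n\ln m)^{-1/3}\,\}.$$

If $\ln m=o(\sqrt n)$, the network does not improve on an affine function of the sample mean, even in the leading constant. With $e^{cn}$ parts it is still less accurate than a perceptron with $n$ hidden neurons. The lower bound places no condition on the weights or on the separation of the prototypes, and it applies to every piecewise affine model with convex cells. It follows from an inequality stating that a convex partition of the cube carries little information about narrow oscillating functions of the coordinates. A randomized construction with unrestricted prototypes attains the rate.

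*Keywords:* Winner-Take-All; Emotional Neural Networks; k-Selector; Approximation Rate; Convex Partitions.

## 1. Introduction

In winner-take-all (WTA) competition, several units compete for an input and only the winner responds. Lotfi and Akbarzadeh-T. [14] combined this mechanism with a model of the amygdala and the orbitofrontal cortex. Their architecture, WTAENN, is presented as a universal approximator that obtains its capacity from competition in place of hidden neurons. The $k$-selector problem is among its benchmarks.

Universal approximation does not say how many competing parts a task needs. The $k$-selector is a natural test, since it is itself a competition among the inputs. We take it in scalar form: the network must return the $k$-th largest input, which is the level separating the $k$ winners from the losers.

For uniform random inputs and central ranks $k$, we find the best error up to constant factors for all network sizes $m\le e^{cn}$. There are two regimes. Below $e^{\Theta(\sqrt n)}$ parts, competition gives no asymptotic gain over a linear unit. Beyond that size the error falls like $(n\ln m)^{-1/3}$. A hidden layer of $n$ neurons has error $O(n^{-3/4})$, which is below this entire curve.

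### 1.1. Related works

Maass [15] showed that WTA gates are powerful circuit elements, and recurrent networks for selecting $k$ winners are well established [13]. Dutta, Safran and Valiant [5] approximate the median by ReLU networks of constant depth and linear width. Leaf-counting bounds for decision trees [8] concern exact selection. Davydov et al. [4] obtain optimal orders for piecewise constants on convex partitions when the dimension is fixed.

Hajnal et al. [10] and Anthony [1] give exponential lower bounds on the number of prototypes needed for Boolean functions. On Boolean inputs, however, the $k$-selector is a threshold function and two real prototypes suffice. We know of no earlier superpolynomial lower bound for approximating it, on random real inputs, by general convex cells.

Several of our tools are borrowed. The construction adapts the random subsets of Talagrand [18], with which O'Donnell and Wimmer [16] approximated Boolean majority by DNF formulas of size $2^{O(\sqrt n)}$. It also uses the Gumbel-max identity (see [12]). The lower bound uses Prékopa's theorem that marginals of log-concave densities are log-concave [17]. It reveals coordinates gradually, as in stochastic localization [3, 7], and charges biased coordinates to an entropy budget, as in lifting theorems [9].

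The paper is organized as follows. Section 2 describes the architecture, and Section 3 states the results. Section 4 gives the construction. Section 5 proves the inequality for convex partitions, and Section 6 derives the lower bounds. Section 7 concludes.

## 2. The WTAENN architecture and the k-selector problem

A network has at most $m$ parts. Part $\mu$ has three components:

- a prototype $c_\mu\in\mathbb R^n$;
- an amygdala potential $A_\mu$, an affine function of $x_1,\dots,x_n$ and of the expanded signal $\max_i x_i$;
- an orbitofrontal potential $O_\mu$, an affine function of $x$.

The part whose prototype is nearest to $x$ in Euclidean distance wins, with ties going to the least index. The output is

$$Y(x)=\sigma(A_\mu(x))-\sigma(O_\mu(x))\qquad\text{or}\qquad Y(x)=\sigma\big(A_\mu(x)-O_\mu(x)\big),\tag{1}$$

where $\mu$ is the winner and $\sigma$ is the identity, the hyperbolic tangent or the logistic function.

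The arXiv version of [14] does not contain the network equations. We have therefore written them in the form we recall from the emotional learning literature, and our results cover every variant in (1). The lower bounds use only Lemma 1 below. The upper bound in Theorem 1 needs only parts with constant outputs in $(0,1)$.

Let $x$ be uniform on $[0,1]^n$, and let $\|\cdot\|$ denote the $L^2$ norm. Let $S(x)$ be the $k$-th largest coordinate of $x$, and put

$$\mathcal E(m)=\inf\{\|S-Y\|:\ Y\text{ is a network with at most }m\text{ parts}\}.$$

Throughout, $\eta\in(0,1/2]$ is fixed, $\eta n\le k\le(1-\eta)n$, and $n$ is large in terms of $\eta$. Positive constants $c,C$ depend only on $\eta$ unless stated otherwise, and may change from line to line.

## 3. Approximation properties

**Theorem 1 (cube-root law).** *There are $c,C>0$ such that, for $1\le m\le e^{cn}$,*

$$\frac{c}{\big(n(\sqrt n+\ln m)\big)^{1/3}}\ \le\ \mathcal E(m)\ \le\ \frac{C}{\big(n(\sqrt n+\ln m)\big)^{1/3}}.$$

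The standard deviation of $S$ is of order $n^{-1/2}$. By Theorem 1, reaching error $\varepsilon/\sqrt n$ takes $\exp\Theta(\sqrt n/\varepsilon^3)$ parts when $Cn^{-1/6}\le\varepsilon\le c$.

Some exponential restriction on $m$ is necessary. Take as prototypes all $n\binom{n-1}{k-1}$ vectors with $k-1$ ones, one entry $1/2$ and $n-k$ zeros. The winner has its entry $1/2$ at a $k$-th largest input, so with the identity activation the error can be made zero.

In the first regime the leading constant can also be found.

**Theorem 2 (no gain below the threshold).** *Let $k/n\to\kappa\in(0,1)$ and $\ln m=o(\sqrt n)$. Then*

$$\liminf_{n\to\infty}\ n\,\mathcal E(m)^2\ \ge\ V:=\kappa(1-\kappa)\big(1-3\kappa(1-\kappa)\big).$$

*An affine function of the sample mean, and hence a single part with the identity activation, attains $V$.*

For the median $V=1/16$, which is one quarter of the limit of $n\operatorname{Var}S$. The next bound concerns the uniform norm, where a network of subexponential size is asymptotically no better than the constant $1/2$.

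**Theorem 3 (uniform error).** *Every network with at most $m$ parts satisfies*

$$\sup_{x\in[0,1]^n}|S(x)-Y(x)|\ge \frac12-\frac{C\ln(mn)}{n}.$$

We start with two reductions. A *convex partition* is a partition of $[0,1]^n$ into finitely many convex sets, called cells.

**Lemma 1.** *For every network with at most $m$ parts, the output clipped to $[0,1]$ is everywhere within $1/n$ of a function that is constant on the cells of a convex partition with at most $25n^3m$ cells.*

**Proof.** Split the cube according to the winner and the least index attaining $\max_i x_i$. This gives at most $nm$ convex sets, on each of which $A_\mu$ and $O_\mu$ are affine.

If the output is a monotone function of $A_\mu-O_\mu$, split further by the integer part of $n$ times the clipped output. Otherwise $|\sigma|\le1$, and we split by $\lfloor2n\sigma(A_\mu)\rfloor$ and $\lfloor2n\sigma(O_\mu)\rfloor$. Each set is cut by slabs into at most $(4n+1)^2$ convex pieces, on which the clipped output varies by at most $1/n$. ∎

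Clipping does not increase the error. The same proof applies to any function that is affine on each of $m$ convex cells. All our lower bounds therefore hold for oblique decision trees with $m$ affine leaves, and for top-1 mixtures of $m$ affine experts with a linear gate.

The second reduction replaces selection by counting. Put

$$a=1-k/n,\qquad N=\#\{i:x_i>a\}.$$

The following is the mean-square form of Bahadur's representation [2, 6].

**Lemma 2.** $\ \|S-a-(N-k)/n\|\le Cn^{-3/4}$.

**Proof.** Condition on $S=s$. If $s>a$, then $N-k$ is binomial with parameters $n-k$ and $(s-a)/s$. If $s\le a$, then $k-1-N$ is binomial with parameters $k-1$ and $(a-s)/(1-s)$. In both cases

$$\mathbb E\big[(N-k-n(s-a))^2\mid S=s\big]\le n|s-a|+\big(2+n(s-a)^2/\eta\big)^2.$$

Since $S$ has the $\mathrm{Beta}(n-k+1,k)$ distribution, $\mathbb E(S-a)^4\le Cn^{-2}$. The right side thus has mean at most $C\sqrt n$. ∎

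The count $N$ is a sum of $n$ threshold neurons. Lemma 2 and Theorem 1 therefore give the following comparison.

**Corollary.** *A perceptron with $n$ hidden threshold neurons and a linear output approximates $S$ with root-mean-square error at most $Cn^{-3/4}$. Every WTAENN with at most $e^{cn}$ parts has error at least $cn^{-2/3}$.*

## 4. Counting by competition

Call a function *$m$-competitive* if it is almost everywhere constant on each linearity region of some maximum of at most $m$ affine functions. Adding two maxima shows that any function of an $m_1$-competitive and an $m_2$-competitive function is $m_1m_2$-competitive.

**Lemma 3.** *Let $u(t)$ be $(t-b)_+$ or $(b-t)_+$, with $b\in[0,1]$, and put $\Phi(x)=\frac1n\sum_i e^{u(x_i)}$. For every integer $D\ge1$ there is an $e^{4D}$-competitive function $\hat\Phi$, depending only on $u(x_1),\dots,u(x_n)$, such that $\|\hat\Phi-\Phi\|\le11/D$.*

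**Proof.** Let $L=\lceil e^{2D}\rceil$. For $l\le L$ and $s\le D$, draw uniform indices $i_{l,s}\in\{1,\dots,n\}$ and standard exponential variables $E_l$, all independent. Define

$$U_l(x)=\sum_{s=1}^Du(x_{i_{l,s}}),\qquad F(x)=\max_{l\le L}\big(U_l(x)-\ln(LE_l)\big).$$

Given $x$ and the indices, $\min_lE_le^{-U_l}$ is exponential with rate $\sum_le^{U_l}$. Hence

$$F=\ln\Big(\frac1L\sum_le^{U_l}\Big)-\ln E,$$

where $E$ is standard exponential, so that $\mathbb E(\ln E)^2<2$.

Given $x$, the variables $e^{U_l}$ are independent, lie in $[1,e^D]$ and have mean $\Phi^D$. Their average has variance at most 1, and the logarithm is 1-Lipschitz on $[1,\infty)$. The root-mean-square value of $F-D\ln\Phi$ is therefore less than 3. Fix the random choices so that $\|F-D\ln\Phi\|\le3$ and $F$ is a half-integer only on a null set.

Let $q(x)$ be the element of $\{1,\dots,D\}$ nearest to $F(x)$, the smaller one in a tie. It attains

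$$\max_{1\le q\le D}\big(qF(x)-q^2/2\big).$$

Each $U_l$ is a maximum of $2^D$ affine functions, so this expression is a maximum of at most $DL2^D\le e^{4D}$ affine functions. Thus $q$ is $e^{4D}$-competitive. Since $0\le D\ln\Phi\le D$, we have $\|q-D\ln\Phi\|\le4$. Take $\hat\Phi=e^{q/D}$, whose error is at most $4e/D$. ∎

**Lemma 4.** *Let $a\in[\eta,1-\eta]$, let $D$ be a positive integer, and suppose that $v=(n/D^2)^{1/3}\le\eta/2$. There is an $e^{16D}$-competitive function $g^*$ with*

$$\|N-g^*\|\le C\sqrt{nv}=Cn^{2/3}D^{-1/3}.$$

*Moreover, $g^*$ is unchanged when coordinates lying in $[a-v,a+v]$ move within that interval.*

**Proof.** The function

$$r(t)=1-\frac{e^{v}e^{(t-a-2v)_+}-e^{(t-a-v)_+}}{e^v-1}$$

is 0 for $t\le a+v$, is 1 for $t\ge a+2v$, and lies in $[0,1]$. Hence $s(t)=\frac12\big(1+r(t)-r(2a-t)\big)$ differs from $\mathbf 1\{t>a\}$ by at most $1/2$, and only on $[a-2v,a+2v]$. So $N-\sum_is(x_i)$ has variance at most $nv$.

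Up to an additive constant, $\sum_is(x_i)$ is a linear combination of four statistics of the type in Lemma 3, with coefficients $O(n/v)$. All four functions $u$ vanish on $[a-v,a+v]$. Replace each statistic by its estimate, and add the mean of $N-\sum_i s(x_i)$. The error is at most $\sqrt{nv}+Cn/(Dv)$, and $n/(Dv)=\sqrt{nv}$. ∎

**Proof of the upper bound in Theorem 1.** If $\ln m\le C\sqrt n$, the constant output $a$ suffices. Otherwise apply Lemma 4 to $x'=(x_1,\dots,x_{n-1})$ with $D=\lfloor(\ln m)/16\rfloor$. Omitting $x_n$ changes $N$ by at most 1. By Lemma 2, the function $a+(g^*-k)/n$, clipped to $[1/n,1-1/n]$, has error at most $C(nD)^{-1/3}$.

This function is constant on the linearity regions of a maximum of at most $m$ distinct affine functions $\langle\alpha_\mu,x'\rangle+\beta_\mu$. Define prototypes

$$c_\mu=\Big(\alpha_\mu,\ R-\frac{\beta_\mu+|\alpha_\mu|^2/2}{R}\Big).$$

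The nearest prototype maximizes

$$\langle c_\mu,x\rangle-\tfrac12|c_\mu|^2=\langle\alpha_\mu,x'\rangle+\beta_\mu+\big(Rx_n-\tfrac12R^2\big)+O(1/R).$$

The bracketed term does not depend on $\mu$. As $R\to\infty$, the winner is therefore eventually the required one for almost every $x$. Give each part its constant output and apply bounded convergence. ∎

## 5. An inequality for convex partitions

In this section $h\in(0,1/10)$ is fixed, and constants depend only on $h$.

**Definition.** A *ripple of width $w$* is a measurable function $\psi:[0,1]\to[-1,1]$ that is supported in an interval of length $w$ inside $[4h,1-4h]$ and satisfies

$$\int\psi(t)\,dt=\int t\,\psi(t)\,dt=0.$$

Write $\Psi=\sum_i\psi(x_i)$, and let $M$ be the cell containing $x$ in a given convex partition. The statistic $\Psi$ may fluctuate on the scale $\sqrt{nw}$. The next theorem bounds the part of this fluctuation that the cell predicts.

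**Theorem 4.** *Let $\sqrt n\le D\le n$. For every convex partition with at most $e^D$ cells and every ripple of width $w$,*

$$\mathbb E\big|\mathbb E[\Psi\mid M]\big|\le C\big(w^2D+\sqrt w\,(nD)^{1/4}+1\big).$$

Within a convex cell every coordinate has a log-concave density. If this density is well spread, it can correlate with a ripple only through its curvature. To first order that curvature has a fixed sign, and it averages to zero over the cells, so it must be small. The main work concerns the coordinates that are not well spread.

### 5.1. One coordinate

For a probability density $f$ on $[0,1]$, put

$$\delta(f)=\int|f-1|,\qquad \operatorname{sp}(f)=\frac1h\min\Big\{\int_0^hf,\ \int_{1-h}^1f\Big\}.$$

We call $\operatorname{sp}(f)$ the *spread* of $f$. Note that

$$\operatorname{sp}(f)<1/2\quad\Longrightarrow\quad\delta(f)\ge h/2.\tag{2}$$

Let $\omega$ equal $h^{-2}$ on $[3h,4h]\cup[1-4h,1-3h]$, equal $-h^{-2}$ on $[2h,3h)\cup(1-3h,1-2h]$, and vanish elsewhere. Then $\int\omega=0$, and $\omega\psi=0$ almost everywhere for every ripple $\psi$.

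**Lemma 5.** *Let $f$ be log-concave with $\operatorname{sp}(f)\ge1/4$, and write $\delta=\delta(f)$. On $[2h,1-2h]$, the function $f$ is $C\delta$-Lipschitz and $|f-1|\le C\delta$. For every ripple of width $w$,*

$$\Big|\int\psi f\Big|\le w^2\Big(\int\omega f+C\delta^2\Big).\tag{3}$$

**Proof.** Each of $[0,h]$ and $[1-h,1]$ contains a point where $f\ge1/4$. By log-concavity, $f\ge1/4$ on $[h,1-h]$. There $u=\ln f$ is concave and $|u|\le4|f-1|$. The $L^1$ norm of a concave function bounds its values and slopes on an interior interval. Hence $|u|,|u'|\le C\delta$ on $[2h,1-2h]$. Since $\delta\le2$, the first assertion follows. On the same interval, $\zeta=e^u-1-u$ satisfies $|\zeta|,|\zeta'|\le C\delta^2$.

By concavity, $\int_{2h}^{3h}(u(t+h)-u(t))\,dt$ is at least $h^2$ times every slope of $u$ on $[4h,1-4h]$. Together with the mirror inequality, this shows that the oscillation of $u'$ on $[4h,1-4h]$ is at most $\int\omega u$.

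Subtracting a tangent line from $u$ on the support of $\psi$ gives $|\int\psi u|\le w^2\int\omega u$. Subtracting a constant from $\zeta$ gives $|\int\psi\zeta|\le Cw^2\delta^2$. Finally $f=1+u+\zeta$, so $\int\omega u\le\int\omega f+C\delta^2$, and (3) follows. ∎

Let $f_j^0$ be the conditional density of $x_j$ given $M$. It is log-concave by Prékopa's theorem. Put

$$R_0=\{j:\operatorname{sp}(f_j^0)<1/2\}.$$

**Lemma 6.** *For any $D\ge0$ and any convex partition with at most $e^D$ cells,*

$$\mathbb E|R_0|\le CD,\qquad \mathbb E\sum_{j\notin R_0}\Big|\int\psi f_j^0\Big|\le Cw^2D.$$

*In particular, $\mathbb E|\mathbb E[\Psi\mid M]|\le CD$.*

**Proof.** The coordinates are independent, so their mutual informations with $M$ satisfy $\sum_jI(x_j;M)\le H(M)\le D$. Pinsker's inequality gives $\mathbb E\sum_j\delta(f_j^0)^2\le2D$. The first bound now follows from (2).

The cells partition the cube, so $\mathbb Ef_j^0=1$ and $\mathbb E\int\omega f_j^0=0$. Consequently

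$$\mathbb E\sum_{j\notin R_0}\int\omega f_j^0=-\,\mathbb E\sum_{j\in R_0}\int\omega f_j^0\le h^{-2}\,\mathbb E|R_0|.$$

Summing (3) over $j\notin R_0$ gives the second bound. ∎

### 5.2. Proof of Theorem 4

Replacing $\psi$ by $-\psi$ if necessary, assume that the event $\mathcal A=\{\mathbb E[\Psi\mid M]\ge0\}$ has probability $p\ge1/2$. Since $\mathbb E\Psi=0$, the quantity to be bounded equals $2\,\mathbb E[\Psi\mathbf 1_{\mathcal A}]$. Put

$$\theta=\big(2+\sqrt w\,(nD)^{1/4}+w^2\sqrt n\big)^{-1}.$$

Because $\sqrt n\le D\le n$,

$$\theta\le\tfrac12,\qquad\theta^2wD\le\theta^2w\sqrt{nD}\le1,\qquad\theta w^2\sqrt n\le1,\qquad\theta^2nw\le D.\tag{4}$$

By Lemma 6 and $w^2\sqrt n\le w^2D$, it suffices to prove

$$\theta\,\mathbb E\Big[\sum_{j\in R_0}\psi(x_j)\Bigm|\mathcal A\Big]\le C+C\theta w^2D.\tag{5}$$

**Step 1: revealing the coordinates.** Attach to each coordinate $i$ an infinite sequence of bits. Given $x$, all bits are independent, and those of coordinate $i$ equal 1 with probability $(1+x_i)/3$. Let $\mathbb P$ be the joint law of $x$ and the bits.

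An observer is told $M$ and then proceeds in $n$ rounds. In each round it chooses a new coordinate and reads its bits one at a time. At the end of the round it knows that coordinate, by the law of large numbers.

At every moment, the conditional density of the unknown coordinates is proportional to the indicator of a convex slice of the cell, multiplied by finitely many positive affine factors. All its marginals are therefore log-concave.

A coordinate is *waiting* until its round begins. A waiting coordinate is *flagged*, permanently, at the first moment when its conditional density has spread less than $1/2$. The coordinates in $R_0$ are flagged at the outset. Let $R_1$ be the set of those flagged later. In each round the observer chooses the least flagged waiting coordinate, if there is one. Otherwise it chooses the least waiting coordinate, which we call *free*.

Let $f_j$ be the conditional density of $x_j$ at the start of its round, and put $\delta_j=\delta(f_j)$. For free $j$ we have $\operatorname{sp}(f_j)\ge1/2$.

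By martingale convergence, a spread at the end of a round is the limit of its values during the round. So each $j\in R_1$ is flagged immediately after some bit. One bit changes any conditional probability by a factor between $1/2$ and $2$. Hence the spread of $j$ is still at least $1/4$ when it is flagged.

Let $\mathcal F_j$ be the observer's information at the moment of flagging. This is a stopping time with countably many possible values. The first assertion of Lemma 5 gives

$$\big|\mathbb E[\psi(x_j)\mid\mathcal F_j]\big|\le Cw^2,\qquad\mathbb E\big[|\psi(x_j)|\bigm|\mathcal F_j\big]\le Cw\qquad\text{on }\{j\in R_1\}.\tag{6}$$

The conditional density at flagging is $\mathbb E[f_j\mid\mathcal F_j]$. Jensen's inequality and (2) give

$$\mathbb E[\delta_j^2\mid\mathcal F_j]\ge h^2/4\qquad\text{on }\{j\in R_0\cup R_1\}.\tag{7}$$

**Step 2: two changes of measure.** Put $Z=\int e^{\theta\psi}$ and $Z_i=\int e^{\theta\psi}f_i$. These numbers lie in $[1/2,2]$. Define

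$$\frac{d\mathbb Q}{d\mathbb P}=\frac{\mathbf 1_{\mathcal A}}p\prod_{i\text{ free}}\frac{e^{\theta\psi(x_i)}}{Z_i},\qquad\frac{d\nu}{d\mathbb P}=\frac{e^{\theta\Psi}}{Z^n}.$$

Each factor in the product has conditional mean 1 at the start of its round, so $\mathbb Q$ is a probability measure. The flags and the densities $f_j$ are always those computed under $\mathbb P$.

Under $\mathbb Q$, the conditional density of $x_j$ at the start of its round is $\tilde f_j=e^{\theta\psi}f_j/Z_j$ if $j$ is free, and $\tilde f_j=f_j$ otherwise. All of $R_0$ is revealed before any free coordinate. The conditional expectation in (5) therefore equals $\mathbb E_{\mathbb Q}\sum_{j\in R_0}\psi(x_j)$.

**Step 3: the information budget.** Write KL for relative entropy. For free $j$, Lemma 5 bounds $f_j$ on the support of $\psi$, so

$$\mathrm{KL}(\tilde f_j\|f_j)\le Z_j^{-2}\int(e^{\theta\psi}-1)^2f_j\le C\theta^2w.$$

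Whatever the order of the rounds, the product $\prod_jf_j(x_j)$ telescopes to $1/\operatorname{vol}(M)$. Taking logarithms and expectations gives

$$\mathbb E_{\mathbb Q}\sum_j\mathrm{KL}(\tilde f_j\|1)=\mathbb E_{\mathbb Q}\ln\frac1{\operatorname{vol}(M)}+\mathbb E_{\mathbb Q}\sum_j\mathrm{KL}(\tilde f_j\|f_j)\le2D+C\theta^2nw.$$

Here we used $p\ge1/2$ and $H(M)\le D$. By Pinsker's inequality, $\delta_j^2\le4\,\mathrm{KL}(\tilde f_j\|1)+4\,\mathrm{KL}(\tilde f_j\|f_j)$. With (4), this yields

$$\mathbb E_{\mathbb Q}\sum_j\delta_j^2\le CD.\tag{8}$$

**Step 4: the flagged coordinates.** Divide the rounds into blocks, starting a new block at each free round. A coordinate flagged during a block is revealed in the same block.

Condition on the information at the start of a block whose free coordinate is $i$. The $\mathbb Q$-law of the observations in the block has density $\varrho=e^{\theta\psi(x_i)}/Z_i$ with respect to their $\mathbb P$-law. This density satisfies $e^{-1}\le\varrho\le e$ and $|\varrho-1|\le C\theta$. For the initial block, which precedes all free rounds, $\varrho=1$.

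Let $J$ be the set of flagged coordinates in the block. With all expectations conditional on the start of the block, (7) gives

$$\mathbb E_{\mathbb Q}|J|\le e\,\mathbb E|J|\le C\,\mathbb E\sum_{j\in J}\delta_j^2\le C\,\mathbb E_{\mathbb Q}\sum_{j\in J}\delta_j^2.$$

Writing $\varrho=1+(\varrho-1)$ and using (6),

$$\Big|\mathbb E_{\mathbb Q}\sum_{j\in J\cap R_1}\psi(x_j)\Big|\le\Big|\mathbb E\sum_{j\in J\cap R_1}\psi(x_j)\Big|+C\theta\,\mathbb E\sum_{j\in J\cap R_1}|\psi(x_j)|\le C(w^2+\theta w)\,\mathbb E|J|.$$

Now average under $\mathbb Q$, sum over the blocks and apply (8):

$$\mathbb E_{\mathbb Q}|R_0\cup R_1|\le CD,\qquad\Big|\mathbb E_{\mathbb Q}\sum_{j\in R_1}\psi(x_j)\Big|\le C(w^2+\theta w)D.\tag{9}$$

**Step 5: the free coordinates.** Let $K=\mathrm{KL}(\mathbb Q\|\nu)$, which is finite. For free $i$,

$$Z_i-Z=\theta\int\psi f_i+\int(e^{\theta\psi}-1-\theta\psi)(f_i-1).$$

The second term is at most $C\theta^2w\delta_i$ in absolute value. For the first we use (3). The bracket in (3) is nonnegative, and $\int\omega f_i=Z_i\int\omega\tilde f_i$ because $\omega\psi=0$. Hence

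$$\ln\frac Z{Z_i}\le2|Z_i-Z|\le4\theta w^2\Big(\int\omega\tilde f_i+C\delta_i^2\Big)+C\theta^2w\delta_i.$$

Under $\nu$, the variables $\omega(x_i)$ are independent, bounded and centered. Hoeffding's lemma and the variational formula for relative entropy give $\mathbb E_{\mathbb Q}\sum_{i=1}^n\omega(x_i)\le C\sqrt{nK}$. By (9),

$$\mathbb E_{\mathbb Q}\sum_{i\text{ free}}\int\omega\tilde f_i=\mathbb E_{\mathbb Q}\sum_{i\text{ free}}\omega(x_i)\le C\sqrt{nK}+CD.$$

Also, (8) implies $\mathbb E_{\mathbb Q}\sum_i\delta_i\le C\sqrt{nD}$. Combining these estimates with (4) gives

$$\mathbb E_{\mathbb Q}\sum_{i\text{ free}}\ln\frac Z{Z_i}\le C\big(\sqrt K+\theta w^2D+1\big).\tag{10}$$

**Step 6: conclusion.** Expanding $K=\mathbb E_{\mathbb Q}\ln(d\mathbb Q/d\nu)$ gives the identity

$$\theta\,\mathbb E_{\mathbb Q}\sum_{j\in R_0}\psi(x_j)=\ln\frac1p-K-\theta\,\mathbb E_{\mathbb Q}\sum_{j\in R_1}\psi(x_j)+(\ln Z)\,\mathbb E_{\mathbb Q}|R_0\cup R_1|+\mathbb E_{\mathbb Q}\sum_{i\text{ free}}\ln\frac Z{Z_i}.$$

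We have $0\le\ln Z\le\theta^2w$. By (4), (9) and (10), the right side is at most $C+C\theta w^2D+C\sqrt K-K$. Since $C\sqrt K-K\le C^2/4$, this proves (5). ∎

## 6. Proofs of the lower bounds

### 6.1. The cube-root law

The count $N$ is not a sum of ripples, so Theorem 4 does not apply to it directly. We first use the construction of Section 4 to subtract its large-scale fluctuations.

**Proof of the lower bound in Theorem 1.** Set $h=\eta/8$. Let

$$D=\big\lceil C_0\sqrt n+\ln(25n^3m)\big\rceil,\qquad v=(n/D^2)^{1/3},$$

where $C_0\ge1$ is large enough that $v\le\eta/2$. By taking $c$ small in the hypothesis $m\le e^{cn}$, we can make $D/n$ smaller than any prescribed constant.

We show that every function $g$ that is constant on the cells of a convex partition with at most $e^D$ cells satisfies

$$\|N-g\|\ge c\sqrt{nv}.\tag{11}$$

Let $g^*$ be given by Lemma 4, so that $\|N-g^*\|\le C_1\sqrt{nv}$. Let $\chi$ denote clipping to $[-\Lambda,\Lambda]$, where $\Lambda=6C_1\sqrt{nv}$. Put $w=\gamma v$, with a small constant $\gamma\in(0,1)$ to be chosen. On the window $W=[a-w/2,a+w/2]$ define

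$$\psi(t)=\operatorname{sign}(t-a)-3(t-a)/w,$$

and let $\psi=0$ elsewhere. This is a ripple of width $w$. Its averages over the upper and lower halves of $W$ are $1/4$ and $-1/4$. We estimate $\mathbb E[\Psi\,\chi(g-g^*)]$ from both sides.

*From above.* The function $\chi(g-g^*)$ is bounded by $\Lambda$. It is almost everywhere constant on the cells of the common refinement of the two partitions, which is convex and has at most $e^{17D}$ cells. Since $v^2D=\sqrt{nv}$, Theorem 4 gives

$$\mathbb E[\Psi\,\chi(g-g^*)]\le Cnv\Big(\gamma^2+(D/n)^{1/4}+(nv)^{-1/2}\Big),\tag{12}$$

with $C$ independent of $\gamma$.

*From below.* Let $\mathcal O$ record which coordinates lie in $W$, together with the values of all the others. By Lemma 4, $g^*$ is $\mathcal O$-measurable. Put

$$T=\sum_{i:\,x_i\in W}\operatorname{sign}(x_i-a).$$

Then $N-g^*=B+T/2$, where $B=\mathbb E[N-g^*\mid\mathcal O]$. We have $\mathbb ET^2=nw$, and $\mathbb ET^4\le4(nw)^2$ once $nw\ge1$.

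By Chebyshev's inequality, the event $\mathcal G=\{|B|\le\Lambda,\ |B+T/2|\le\Lambda\}$ has probability at least $15/16$. Given $\mathcal O$ and the signs, $\Psi$ has mean $T/4$. Moreover $\mathbb E[T\chi(B)]=0$, and $\chi$ is nondecreasing. Therefore

$$\mathbb E[\Psi\,\chi(N-g^*)]=\tfrac14\,\mathbb E\big[T\big(\chi(B+T/2)-\chi(B)\big)\big]\ge\tfrac18\,\mathbb E[T^2\mathbf 1_{\mathcal G}]\ge\frac{nw}{16}.$$

The last step applies the Cauchy–Schwarz inequality to $\mathbb E[T^2\mathbf 1_{\mathcal G^c}]$. As $\chi$ is 1-Lipschitz and $\|\Psi\|\le\sqrt{nw}$,

$$\mathbb E[\Psi\,\chi(g-g^*)]\ge\frac{\gamma nv}{16}-\sqrt{\gamma nv}\,\|N-g\|.\tag{13}$$

Choose $\gamma$ small, then $D/n$ small, and then $n$ large, noting that $nv\ge n^{2/3}$. The right side of (12) becomes at most $\gamma nv/32$, and (13) gives (11).

Lemmas 1 and 2 now imply

$$\mathcal E(m)\ge c(nD)^{-1/3}-Cn^{-3/4}-1/n.$$

The last two terms are negligible because $(nD)^{-1/3}\ge n^{-2/3}$. Finally, $D\le C(\sqrt n+\ln m)$. ∎

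### 6.2. The leading constant below the threshold

**Proof of Theorem 2.** Put

$$\rho_a(t)=\mathbf 1\{t>a\}-(1-a)-6a(1-a)(t-\tfrac12),\qquad G=\sum_i\rho_a(x_i).$$

The function $\rho_a$ is orthogonal to $1$ and $t$, and $\int\rho_a^2=a(1-a)-3a^2(1-a)^2\to V$. By Lemma 2, the function

$$a+6a(1-a)\Big(\frac1n\sum_ix_i-\frac12\Big)$$

has squared error $(V+o(1))/n$. This proves the last assertion.

Let $M$ be the cell in the partition of Lemma 1, which has $e^{o(\sqrt n)}$ cells. For a fixed ripple, Lemma 6 shows that $\mathbb E[\Psi\mid M]$ has $L^1$ norm $o(\sqrt n)$. Its $L^4$ norm is $O(\sqrt n)$, so its $L^2$ norm is $o(\sqrt n)$ by Hölder's inequality.

Restrict $\rho_{1-\kappa}$ to $[4h,1-4h]$ and subtract its affine projection on that interval. The result is a multiple of a ripple, and it tends to $\rho_{1-\kappa}$ in $L^2$ as $h\to0$. Also $\rho_a\to\rho_{1-\kappa}$ in $L^2$. It follows that $\|\mathbb E[G\mid M]\|=o(\sqrt n)$.

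The best predictor of $N$ from the cell is $g=\mathbb E[N\mid M]$, and $\|g-k\|\le\sqrt n$. Hence

$$\|G\|^2=\mathbb E[(N-k)G]\le\|N-g\|\,\|G\|+\sqrt n\,\|\mathbb E[G\mid M]\|.$$

Since $\|G\|^2=(V+o(1))n$, we obtain $\|N-g\|^2\ge(V-o(1))n$. Lemmas 1 and 2 complete the proof. ∎

### 6.3. The uniform error

The argument is a convex version of the branching arguments used for depth-three circuits [11].

**Proof of Theorem 3.** Suppose that a function constant on each of $m'$ convex cells has uniform error at most $(1-\lambda)/2$, where $0<\lambda\le1$. Consider the 0–1 vectors with exactly $k$ ones. At these vectors $S=1$, so $S\ge\lambda$ throughout any cell that contains one of them.

Fix a cell, and let $F_I$ be the set of such vectors in it that equal 1 on the index set $I$. If $|I|<k$ and $F_I$ is nonempty, the average of $F_I$ lies in the cell. It therefore has a coordinate $i\notin I$ of value at least $\lambda$, which means that $|F_{I\cup\{i\}}|\ge\lambda|F_I|$. By induction, $|F_I|\le\lambda^{-t}$ whenever $|I|=k-t$.

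Take $t=\lfloor\lambda\eta n/e\rfloor$. If $t\ge1$, counting all the vectors that equal 1 on a fixed set of size $k-t$ gives

$$m'\ge\lambda^t\binom{n-k+t}{t}\ge\Big(\frac{\lambda\eta n}{t}\Big)^t\ge e^t.$$

In all cases, $\lambda\le e(1+\ln m')/(\eta n)$. Apply Lemma 1. ∎

## 7. Conclusion

For uniform inputs and central ranks, the best root-mean-square error of WTAENN on the scalar $k$-selector is of order $\min\{n^{-1/2},(n\ln m)^{-1/3}\}$ throughout $m\le e^{cn}$. On this task, replacing $n$ hidden neurons by competition takes exponentially many parts. The cause is the convexity of the winners' regions, so no training method can avoid it.

The results are asymptotic, and the constants in Theorem 1 are not optimized. The construction uses prototypes outside the input cube and is not a training procedure. We have not determined how the error passes from order $n^{-2/3}$ at $e^{cn}$ parts to zero, which the identity activation reaches with $n\binom{n-1}{k-1}$ parts.
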